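# Multiplicities in place of the endpoint condition for a finite-valued pseudocontractive mapping and a variational inequality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a Lipschitz pseudocontractive multi-valued mapping whose values come from a continuous family of unordered $m$-tuples, and let $A$ be Lipschitz and monotone. We approximate a fixed point of $T$ that solves the variational inequality for $A$, when one exists, without the endpoint condition $Tp=\{p\}$. In $\mathbb R^n$, residual $\varepsilon$ is reached with $O_m(n\log^m(1/\varepsilon))$ evaluations, provided that evaluations report multiplicities. For mappings with at most two values, the continuous family and its multiplicities are automatic. With three values and no multiplicities, $\Omega(1/\varepsilon)$ evaluations are necessary even on the line. In any Hilbert space, $\varepsilon^{-O(\log 2m)}$ evaluations suffice without multiplicities, and the approximations converge strongly to the common solution nearest to a given point whenever it is unique. The proofs rest on a counting theorem: a contraction from a closed convex subset of a Banach space into its unordered $m$-tuples has exactly $m$ fixed points, counted with multiplicity.

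*2020 Mathematics Subject Classification.* 47H04, 47H10, 47J20, 65Y20.

*Key words and phrases.* Endpoint condition, multi-valued pseudocontractive mapping, monotone mapping, evaluation complexity, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. We write $CB(C)$ for its nonempty closed bounded subsets, $D$ for the Pompeiu–Hausdorff metric, and $d(x,B)$ for the distance from a point to a set. A mapping $T:C\to CB(C)$ is *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$, and *nonexpansive* if this holds with $L=1$. It is *pseudocontractive* if

$$D^2(Tx,Ty)\le\|x-y\|^2+\|(x-v)-(y-w)\|^2\qquad(x,y\in C,\ v\in Tx,\ w\in Ty).\tag{1.1}$$

Put $F(T)=\{p:p\in Tp\}$. One calls $I-T$ *demiclosed at zero* if $x_k\rightharpoonup x$ and $d(x_k,Tx_k)\to0$ imply $x\in F(T)$.

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. Its variational inequality has the solution set

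$$VI(C,A)=\{p\in C:\langle Ap,y-p\rangle\ge0\text{ for all }y\in C\}.$$

We seek a point of $\mathcal F=F(T)\cap VI(C,A)$, that is, a zero of

$$\operatorname{res}(x)=d(x,Tx)+\|x-P_C(x-Ax)\|.$$

Nadezhkina and Takahashi [11] treated this problem for single-valued nonexpansive $T$. In 2016, Meche, Sangago and Zegeye [10], building on [17], studied the multi-valued scheme

$$\begin{cases}z_k=P_C(x_k-\gamma_kAx_k),\qquad u_k=P_C(x_k-\gamma_kAz_k),\\ y_k=(1-\lambda_k)x_k+\lambda_kv_k,\qquad v_k\in Tx_k,\\ x_{k+1}=\alpha_ku+(1-\alpha_k)(a_kx_k+b_kw_k+c_ku_k),\qquad w_k\in Ty_k.\end{cases}$$

They obtained strong convergence to $P_{\mathcal F}u$ for Lipschitz hemicontractive-type mappings, and deduced the same for Lipschitz pseudocontractive mappings. They assume that $\mathcal F$ is closed and convex, that $I-T$ is demiclosed at zero, and that $Tp=\{p\}$ on $\mathcal F$.

The last assumption, the *endpoint condition*, is the decisive one. It gives $\langle x-v,x-p\rangle\ge0$ for every $v\in Tx$, so that every value points towards every solution. A common substitute is to assume that the nearest-point part of $T$ is nonexpansive, as Shahzad and Zegeye do in [15]; the fixed points of that part are again endpoints.

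The same inequality underlies the fast methods in finite dimensions. Huang, Khachiyan and Sikorski [6] approximate a fixed point of a single-valued nonexpansive mapping in $\mathbb R^n$ with $O(n\log(1/\varepsilon))$ evaluations, which is optimal up to a factor $\log n$ for small $\varepsilon$ [4]. Anagnostides et al. [1] obtain polynomial time for variational inequalities under the corresponding Minty condition. For multi-valued contractions, Vlatakis-Gkaragkounis and Xiong [16] prove that a computational form of Nadler's theorem [12], with the metric as part of the input, is CLS-complete.

We show that for finite-valued mappings, the three assumptions above can be replaced by a topological one. Let $\mathcal A_m(X)$ be the set of unordered $m$-tuples $\mathbf U=[u_1,\dots,u_m]$ of points of $X$, repetitions allowed, with the metric

$$\rho(\mathbf U,\mathbf V)=\min_{\sigma}\max_i\|u_i-v_{\sigma(i)}\|,$$

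where $\sigma$ runs over permutations. A tuple is written in boldface, and its underlying set in ordinary type. We call $T$ *$m$-fold* if $Tx$ is the underlying set of $\mathbf Tx$ for some continuous $\mathbf T:C\to\mathcal A_m(C)$. Two classes of examples are:

* $Tx=\{f_1x,\dots,f_mx\}$, with continuous $f_i$;
* every $D$-continuous $T$ each of whose values has either one point or $m$ points. A single point is repeated $m$ times, so the set determines the tuple.

In particular, every Lipschitz mapping with at most two values is $2$-fold. An evaluation never tells us which value belongs to which branch, and continuous branches need not exist. The nonexpansive mapping $T(re^{i\varphi})=\{\pm re^{i\varphi/2}\}$ of the unit disc has none.

For $m$-fold Lipschitz pseudocontractive $T$ and Lipschitz monotone $A$, our main result is Theorem 3.5. If $\mathcal F\ne\emptyset$, it reaches residual $O(\varepsilon)$ with $O_m(n\log^m(1/\varepsilon))$ evaluations of the tuple in $\mathbb R^n$. In any Hilbert space it needs $\varepsilon^{-O(\log2m)}$ evaluations of the set. Theorem 3.7 shows that the first bound fails for three values if only the set is reported.

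Continuous mappings into $\mathcal A_m$ are classical. Their topological theory goes back to Maxwell [9] and Darbo [2]; see also Schirmer [14]. We borrow local splitting, averaging and selection along a line from Almgren's theory [3], and a stability argument from Lim [8]. The main new step is to restrict a monotone field to the rays issuing from a zero of its average, which produces monotone fields with fewer values. The identity (3.3) used there is akin to the projective invariance of infinitesimal rigidity [7].

## 2. Preliminaries

We count evaluations only. Computations on known data, such as finding a center of gravity, are not charged. The letter $c$ denotes absolute constants, and $c_m$ denotes constants depending only on $m$. Both may change from line to line.

Let $K$ be a nonempty closed convex subset of a real Hilbert space $E$. Recall that

$$\langle P_Kz-P_Kz',(z-P_Kz)-(z'-P_Kz')\rangle\ge0.\tag{2.1}$$

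For $w\in K$ and any $\gamma>0$, the equality $w=P_K(w-\gamma f)$ is equivalent to $\langle f,y-w\rangle\ge0$ for all $y\in K$.

Let $0\le\mu\le\ell$. A mapping $\mathbf G:K\to\mathcal A_m(E)$ is an $m$-fold *$(\mu,\ell)$-field* if, for all $z,z'\in K$, there are enumerations $\mathbf G(z)=[g_i]$ and $\mathbf G(z')=[g_i']$ such that, for every $i$,

$$\|g_i-g_i'\|\le\ell\|z-z'\|,\qquad\langle g_i-g_i',z-z'\rangle\ge\mu\|z-z'\|^2.\tag{2.2}$$

The enumerations may depend on the pair $z,z'$. A *zero* is a point $z$ with $0\in G(z)$, and its multiplicity is the number of times $0$ occurs in $\mathbf G(z)$. Translations and scalar multiples of tuples are taken entrywise.

**Lemma 2.1** (Nadler [12]). *Let $X$ be a closed subset of a Banach space. Let $S:X\to CB(X)$ have finite values and be $\lambda$-Lipschitz, with $\lambda<1$. Then every $x\in X$ lies within $d(x,Sx)/(1-\lambda)$ of a fixed point.*

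**Lemma 2.2.** *Let $\mathbf U:[0,1]\to\mathcal A_m(E)$ and $\pi:E\to E$ be mappings, and let $\Sigma\subset E$ be convex. Call $s<t$ linked if some enumerations satisfy $\pi u_i(t)-\pi u_i(s)\in(t-s)\Sigma$ for all $i$. If each point is linked with all other points sufficiently close to it, then $0$ and $1$ are linked.*

*Proof.* If $s<t$ and $t<t'$ are linked, then so are $s<t'$, by convexity. Let $t^*>0$ be the supremum of the points linked with $0$. The hypothesis at $t^*$ shows first that $t^*$ is linked with $0$, and then that $t^*=1$. □

Apply this along a segment with difference vector $e$, taking $\pi=I$ and

$$\Sigma=\{v:\|v\|\le\ell\|e\|,\ \langle v,e\rangle\ge\mu\|e\|^2\}.$$

It follows that (2.2) need only be checked for each $z$ and all $z'$ sufficiently close to $z$.

**Lemma 2.3.** *Let $\mathbf G$ be a field and $g\in G(z)$. If $g'\in G(z')$ and $(z',g')$ is sufficiently close to $(z,g)$, then any enumerations satisfying (2.2) pair $g'$ with $g$.*

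*Proof.* The partner of $g'$ lies in the finite set $G(z)$, within $\ell\|z-z'\|+\|g-g'\|$ of $g$. □

**Lemma 2.4.** *If $T$ is $m$-fold, $L$-Lipschitz and pseudocontractive, then $x\mapsto x-\mathbf Tx$ is a $(0,1+L)$-field on $C$.*

*Proof.* Fix $x$. For $y$ near $x$, continuity gives enumerations $\mathbf Tx=[v_i]$ and $\mathbf Ty=[w_i]$ in which $v_i$ is the point of $Tx$ nearest to $w_i$. Hence $\|v_i-w_i\|\le D(Tx,Ty)$, which gives the Lipschitz bound. With $h_i=(x-v_i)-(y-w_i)$, inequality (1.1) gives

$$\|(x-y)-h_i\|^2\le\|x-y\|^2+\|h_i\|^2.$$

Thus $\langle h_i,x-y\rangle\ge0$, and Lemma 2.2 completes the proof. □

The next construction is Robinson's normal map [13].

**Lemma 2.5.** *Let $\mathbf F$ be a $(\mu,\ell)$-field on $K$, with $\mu>0$. Put $\pi=P_K$, $\beta=\ell^2/\mu$ and*

$$\widehat{\mathbf F}(z)=\mathbf F(\pi z)+\beta(z-\pi z).$$

*With the enumerations inherited from $\mathbf F$, this is a $(\mu/4,2\beta)$-field on $E$. Every zero of $\mathbf F$ is a zero of $\widehat{\mathbf F}$. If $z$ is a zero of $\widehat{\mathbf F}$ and $w=\pi z$, then $w=P_K(w-f)$ for some $f\in F(w)$.*

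*Proof.* Put $a=\pi z-\pi z'$ and $b=z-z'-a$. By (2.1), $\langle a,b\rangle\ge0$. Paired entries differ by $f_i-f_i'+\beta b$, whose norm is at most $2\beta\|z-z'\|$. Moreover,

$$\langle f_i-f_i'+\beta b,a+b\rangle\ge\mu\|a\|^2-\ell\|a\|\|b\|+\beta\|b\|^2\ge\tfrac\mu2\|a\|^2+\tfrac\beta2\|b\|^2\ge\tfrac\mu4\|a+b\|^2.$$

The two fields agree on $K$. At a zero of $\widehat{\mathbf F}$ we have $z=w-f/\beta$, which gives the last assertion. □

**Lemma 2.6.** *Let $\mathbf G$ be a $(\mu,\ell)$-field on $\mathbb R^n$ and $e\ne0$. Then $\mathbf G(se)=[g_1(s),\dots,g_m(s)]$ for $s\in\mathbb R$, where each $g_i$ is $\ell\|e\|$-Lipschitz and*

$$\langle g_i(t)-g_i(s),e\rangle\ge\mu\|e\|^2(t-s)\qquad(s<t).$$

*Proof.* Enumerate the tuples successively along $2^{-j}\mathbb Z$ using (2.2), and interpolate linearly. The resulting functions satisfy both estimates. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly as $j\to\infty$. The limits enumerate $\mathbf G(se)$ at dyadic $s$, and hence at all $s$. □

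We also need the classical center of gravity method, with errors.

**Lemma 2.7.** *Let $N\ge3$ and $0<\tau\le1$. Let $a$ be a single-valued $(1/N,N)$-field on $\mathbb R^n$ with $\|a(0)\|\le N$. A point $x$ with $\|x\|\le2N^2$ and $\|a(x)\|\le\tau$ can be found from $cn\log(N/\tau)$ evaluations, each with error at most $\xi=\tau/(9N^3)$.*

*Proof.* The zero $p$ of $a$ satisfies $\|p\|\le N^2$. Start with the ball $B(0,2N^2)$. At the center of gravity $x$ of the current body, obtain an approximate value $\tilde a$. Stop if $\|\tilde a\|\le\tau/2$. Otherwise intersect the body with $\{y:\langle\tilde a,x-y\rangle\ge0\}$.

In the latter case $r=\|x-p\|\ge\tau/(4N)$, so every $y\in B(p,\xi)$ satisfies

$$\langle\tilde a,x-y\rangle\ge r^2/N-\xi r-(Nr+\xi)\xi\ge r\big(r/N-(N+2)\xi\big)>0.$$

Thus $B(p,\xi)$ is never cut. By Grünbaum's theorem [5], each cut leaves at most the fraction $1-1/\mathrm e$ of the volume. The bound follows. □

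## 3. Main results

We begin with the counting theorem. The multiplicity of a fixed point $p$ of $\mathbf S$ is the number of times $p$ occurs in $\mathbf Sp$.

**Theorem 3.1.** *Let $X$ be a nonempty closed convex subset of a Banach space. Let $\mathbf S:X\to\mathcal A_m(X)$ satisfy $\rho(\mathbf Sx,\mathbf Sy)\le\lambda\|x-y\|$, with $\lambda<1$. Then $\mathbf S$ has exactly $m$ fixed points, counted with multiplicity. Their $m$-tuple depends continuously on $\mathbf S$ under pointwise convergence of $\lambda$-contractions.*

*Proof.* We first describe a local splitting. Fix $x_0$, and let $v_1,\dots,v_q$ be the distinct points of $Sx_0$, with multiplicities $m_j$. Choose $r>0$ so that their mutual distances exceed $4r$, and put $B=X\cap B(x_0,r)$. Let $\mathbf S'$ be any $\lambda$-contraction with $\rho(\mathbf S'x_0,\mathbf Sx_0)\le(1-\lambda)r$.

For $x\in B$, exactly $m_j$ entries of $\mathbf S'x$ lie within $r$ of $v_j$. Different groups are more than $2r$ apart, while an optimal pairing between two values on $B$ moves entries by at most $2\lambda r$. Each group therefore defines a $\lambda$-contraction $B\to\mathcal A_{m_j}(X)$. If $v_j=x_0$, this contraction has its values in $\mathcal A_{m_j}(B)$, and its fixed points are those of $\mathbf S'$ in $B$, with the same multiplicities.

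We prove the count by induction, the case $m=1$ being Banach's theorem. If a fixed point $p$ has multiplicity $m$, then any fixed point $p'$ satisfies $\|p'-p\|\le\lambda\|p'-p\|$, and we are done. Suppose that there is no such $p$.

The average $b(x)$ of the entries of $\mathbf Sx$ is a $\lambda$-contraction of $X$. Let $p_0$ be its fixed point. Our assumption gives $\delta=\operatorname{diam}Sp_0>0$. Consider the $\lambda$-contractions

$$\mathbf S_tx=(1-t)b(x)+t\,\mathbf Sx,\qquad0<t\le1.$$

None has a fixed point of multiplicity $m$, since such a point would have multiplicity $m$ for $\mathbf S$. Let $\nu(t)\le\infty$ be the total multiplicity of the fixed points of $\mathbf S_t$. Every $v\in S_tx$ satisfies

$$\|v-p_0\|\le\lambda\|x-p_0\|+t\delta.\tag{3.1}$$

In particular, all fixed points lie within $t\delta/(1-\lambda)$ of $p_0$.

Split $\mathbf S$ at $x_0=p_0$ into groups $\mathbf S^j$, each of size $m_j<m$. If $t\delta\le(1-\lambda)r$, then by (3.1) each $(1-t)b+t\mathbf S^j$ maps $B$ into $\mathcal A_{m_j}(B)$, and $B$ contains all fixed points of $\mathbf S_t$. By induction, $\nu(t)=\sum m_j=m$ for small $t$.

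Now fix any $t\in(0,1]$ and finitely many fixed points of $\mathbf S_t$, and surround them by small disjoint balls. By the splitting and the induction hypothesis, for $s$ near $t$ each ball contains fixed points of $\mathbf S_s$ whose total multiplicity equals that of its center. Thus $\nu(t)=\infty$ implies $\nu(s)>m$ near $t$.

Suppose instead that $\nu(t)<\infty$, and use all fixed points as centers. The diameter of $Sx$ is bounded on bounded sets, so $d(p,S_tp)=O(|s-t|)$ uniformly over the fixed points $p$ of $\mathbf S_s$. By Lemma 2.1, they all lie in the chosen balls when $s$ is near $t$. Hence $\nu(s)=\nu(t)$.

The set $\{t:\nu(t)=m\}$ is therefore nonempty, open and closed in $(0,1]$, and $\nu(1)=m$.

Finally, apply the splitting at every fixed point of $\mathbf S$, with $r$ arbitrarily small. If $\mathbf S'$ is close to $\mathbf S$ at these points, the balls account for all $m$ of its fixed points. This proves continuity. □

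**Theorem 3.2.** *Let $\mathbf G$ be an $m$-fold $(\mu,\ell)$-field on $E$, with $\mu>0$.*

*(i) It has exactly $m$ zeros, counted with multiplicity. Their tuple is continuous under pointwise convergence of $(\mu,\ell)$-fields.*

*(ii) Let $\pi:E\to E$ be a mapping and $Q$ a nonnegative quadratic form. Suppose that the enumerations in (2.2) can be chosen to satisfy also $Q(\pi z-\pi z')\le\langle g_i-g_i',\pi z-\pi z'\rangle$. Then, for every $g\in G(z)$, there is a zero $z^*$ with*

$$Q(\pi z-\pi z^*)\le\langle g,\pi z-\pi z^*\rangle.$$

*(iii) Every $z\in E$ lies within $d(0,G(z))/\mu$ of a zero.*

*Proof.* For (i), apply Theorem 3.1 to $z\mapsto z-\mu\ell^{-2}\mathbf G(z)$, a contraction with constant $\sqrt{1-\mu^2/\ell^2}$.

For (ii), let $\mathbf U(t)$ be the tuple of zeros of $\mathbf G-tg$. By (i), for $s$ near $t$ there are enumerations with $u_i(s)$ near $u_i(t)$. By Lemma 2.3, $sg\in G(u_i(s))$ is paired with $tg\in G(u_i(t))$. Hence

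$$\frac{\pi u_i(t)-\pi u_i(s)}{t-s}\in\{v:Q(v)\le\langle g,v\rangle\}.$$

This set is convex and $z\in U(1)$, so Lemma 2.2 gives (ii). Taking $\pi=I$ and $Q=\mu\|\cdot\|^2$ gives (iii). □

We next compute all the zeros. Say that $\mathbf G$ has *size* $N\ge3$ if it is a $(1/N,N)$-field on the whole space and the points of $G(0)$ have norm at most $N$. By (2.2), its zeros have norm at most $N^2$.

An *$\eta$-list for a set $B$* is a finite set $Y$ such that every zero in $B$ is within $\eta$ of $Y$, and every point of $Y$ is within $\eta$ of some zero. When $B$ is not mentioned, it is the whole space. A maximal subset of $Y$ with mutual distances greater than $2\eta$ is a $3\eta$-list for $B$. It has at most $m$ points, by Theorem 3.2(i). We call this operation *thinning*.

**Theorem 3.3.** *For an $m$-fold field of size $N$ on $\mathbb R^n$, a $(1/N)$-list with at most $m$ points can be computed from $c_mn\log^mN$ evaluations of the tuple $\mathbf G(z)$.*

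*Proof.* We prove the following statement by induction on $m$.

> From $c_mn\log^mN$ evaluations, each with $\rho$-error at most $N^{-c_m}$, one can find at most $c_m$ points such that every zero lies within $1/N$ of one of them.

This suffices. Apply it with $N'=3N^3$ in place of $N$, and discard the points $y$ with $d(0,G(y))>N/N'$. By Theorem 3.2(iii), a $1/(3N)$-list remains, and we thin it.

For $m=1$, use Lemma 2.7 with $\tau=N^{-2}$. Let $m\ge2$, and put

$$\Lambda=N^4,\qquad\tau=\Lambda^{-7m-1}.$$

**Step 1. A base point.** The average of the entries of $\mathbf G$ is a single-valued field of size $N$. Use Lemma 2.7 to find a point where it has norm at most $\tau$, and move the origin there. Evaluate $\mathbf G(0)$ with error at most $\tau$, obtaining $b_1,\dots,b_m$. These vectors and the true entries have norm at most $N+2N^3+1\le\Lambda$, and

$$\Big\|\frac1m\sum_ib_i\Big\|\le2\tau.\tag{3.2}$$

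Put the new origin in the output.

**Step 2. Solving on a line.** Let $\Lambda^{-1}\le\|e\|\le\Lambda$. Take the functions $g_i$ of Lemma 2.6 and put $\varphi_i(s)=\langle g_i(s),e\rangle$. The $g_i$ are $\Lambda^2$-Lipschitz, and the difference quotients of $\varphi_i$ lie in $[\Lambda^{-3},\Lambda^3]$. So $\varphi_i$ has a unique zero $s_i$, and

$$|s_i|\le\Lambda^5,\qquad\|g_i(s_i)\|\le\Lambda^8.$$

Define $\mathbf W(e)=[(s_i,g_i(s_i))]$. This is the tuple of zeros of the field

$$(s,v)\longmapsto\big[\big(\langle g,e\rangle,\ \Lambda^{-7}(v-g)\big):g\text{ an entry of }\mathbf G(se)\big].$$

That field is Lipschitz and strongly monotone, uniformly in $e$, because

$$\Lambda^{-3}a^2+\Lambda^{-7}b^2-\Lambda^{-5}ab\ge\tfrac12(\Lambda^{-3}a^2+\Lambda^{-7}b^2).$$

By Theorem 3.2(i), $\mathbf W$ is continuous.

We claim that $\mathbf W(e)$ can be computed with error $\eta\le1$ from $c_m\log(\Lambda/\eta)$ evaluations with error $\eta\Lambda^{-c_m}$. Put $\Gamma=4m\Lambda^6$ and $\xi=\eta/(2\Gamma^m)$, and evaluate $\mathbf G$ with error $\xi\Lambda^{-4}$.

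For this argument, number the zeros so that $s_1\le\dots\le s_m$. The $i$th largest of $\varphi_1(s),\dots,\varphi_m(s)$ increases at rate at least $\Lambda^{-3}$ and vanishes at $s_i$. An evaluation gives its correct sign whenever $|s-s_i|>\xi$. Bisection on $[-\Lambda^5,\Lambda^5]$ therefore yields numbers $t_i$ with $|t_i-s_i|\le2\xi$. Sorting them preserves these inequalities.

For some $h\in\{2\xi\Gamma^q:0\le q<m\}$, none of the $m-1$ gaps $t_{i+1}-t_i$ lies in $(h,\Gamma h]$. Divide the indices into blocks at the gaps exceeding $\Gamma h$. For a block $J$, let $t$ be its first number $t_i$. Then

$$|t-s_i|\le mh,\quad|\varphi_i(t)|\le m\Lambda^3h\quad(i\in J),\qquad|\varphi_i(t)|>3m\Lambda^3h\quad(i\notin J).$$

Evaluate $\mathbf G(te)$, and take the $|J|$ reported entries $g$ with smallest $|\langle g,e\rangle|$. They correspond to the indices in $J$. The pairs $(t,g)$ approximate the corresponding entries of $\mathbf W(e)$ within $\Gamma h\le\eta$. This proves the claim.

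**Step 3. Convex sets of directions.** Choose a proper subset $J\subset\{1,\dots,m\}$, an index $j\in J$, and $\theta\in\{\Lambda^{-7q}:0\le q<m\}$. Let $\Omega$ be the compact convex set of vectors $e$ satisfying

$$\|e\|\le\Lambda,\qquad\langle b_j,e\rangle=-1,\qquad\langle b_i,e\rangle\le-\theta\ \ (i\in J),\qquad\langle b_i,e\rangle\ge-\theta\Lambda^{-7}\ \ (i\notin J).$$

There are at most $m^22^m$ such sets, and we ignore the empty ones. On each of them $\|e\|\ge\Lambda^{-1}$.

We claim that every zero $z^*$ with $\|z^*\|>1/N$ equals $s^*e$, where $s^*\ge\Lambda^{-1}$ and $e$ lies in one of these sets. By (2.2), some $g\in G(0)$ satisfies $\langle g,z^*\rangle\le-\|z^*\|^2/N$. For the corresponding $b_j$,

$$s^*:=-\langle b_j,z^*\rangle\ge N^{-3}\|z^*\|\ge\Lambda^{-1}.$$

Put $e=z^*/s^*$, so that $\|e\|\le\Lambda$. One of the $m$ numbers $-\langle b_i,e\rangle$ equals $1$. Hence one of the $m$ intervals $(\theta\Lambda^{-7},\theta)$ contains none of them. Take this $\theta$ and $J=\{i:\langle b_i,e\rangle\le-\theta\}$. The set $J$ is proper by (3.2), since $2\Lambda\tau<\theta$. This proves the claim.

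**Step 4. A field with fewer values.** Fix $\Omega$ and put $\sigma=\theta/(2\Lambda^3)$. For $e\in\Omega$, now number the functions of Step 2 so that $\|g_i(0)-b_i\|\le\tau$.

If $i\in J$, then $\varphi_i(0)\le-\theta/2$, so $s_i\ge\sigma$. If $i\notin J$, then $\varphi_i(0)\ge-2\theta\Lambda^{-7}$, so $s_i\le\sigma/4$. Consequently

$$\mathbf F(e)=[\,g/s:(s,g)\text{ an entry of }\mathbf W(e),\ s\ge\sigma\,]$$

is a continuous tuple with $|J|<m$ entries. We show that it is a field on $\Omega$.

Fix $e$, let $e'\in\Omega$ be close to $e$, and pair the entries $(s,g)$ and $(s',g')$ with $s,s'\ge\sigma$ by continuity of $\mathbf W$. Put $y=se$ and $y'=s'e'$. By Lemma 2.3, the pairs $(y,g)$ and $(y',g')$ satisfy (2.2). Since $g\perp e$ and $g'\perp e'$,

$$\langle g-g',y-y'\rangle=\langle s'g-sg',e-e'\rangle=ss'\Big\langle\frac gs-\frac{g'}{s'},\,e-e'\Big\rangle.\tag{3.3}$$

As $s=-\langle b_j,y\rangle$ and $s'=-\langle b_j,y'\rangle$, we have $|s-s'|\le\Lambda\|y-y'\|$. The identities $s(e-e')=y-y'+(s'-s)e'$ and $s'g-sg'=(s'-s)g+s(g-g')$ now give

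$$\sigma\|e-e'\|\le\Lambda^3\|y-y'\|,\qquad\|s'g-sg'\|\le\Lambda^{10}\|y-y'\|.$$

The left side of (3.3) is at least $\Lambda^{-1}\|y-y'\|^2$. Hence $\|y-y'\|\le\Lambda^{11}\|e-e'\|$, and

$$\Big\|\frac gs-\frac{g'}{s'}\Big\|\le\frac{\Lambda^{21}}{\sigma^2}\|e-e'\|,\qquad\Big\langle\frac gs-\frac{g'}{s'},e-e'\Big\rangle\ge\frac{\sigma^2}{\Lambda^{17}}\|e-e'\|^2.$$

By Lemma 2.2, $\mathbf F$ is a field. Its extension $\widehat{\mathbf F}$ from Lemma 2.5 has size $N_1=N^{c_m}$, where we take $N_1\ge\Lambda^{13}$.

**Step 5. The recursion.** Apply the induction hypothesis to each $\widehat{\mathbf F}$. This requires at most $c_mn\log^{m-1}N$ evaluations with error $N^{-c_m}$. By Step 2, each costs $c_m\log N$ evaluations of $\mathbf G$ with error $N^{-c_m}$. Here the entries needed for $\mathbf F$ are recognized by the test $s>\sigma/2$.

Project every returned point onto $\Omega$. For each resulting direction $\tilde e$, compute the numbers $s_i$ of Step 2 within $\Lambda^{-3}$, and output the corresponding $m$ multiples of $\tilde e$.

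Let $z^*=s^*e$ be as in Step 3. Since $s^*\ge\sigma$, the vector $e$ is a zero of $\mathbf F$, and hence of $\widehat{\mathbf F}$. So $\|\tilde e-e\|\le\Lambda^{-13}$ for one of the directions. Then $\|s^*\tilde e-z^*\|\le\Lambda^{-8}$, and on the line through $\tilde e$ some $i$ has $|\varphi_i(s^*)|\le\Lambda^{-6}$. Thus $|s_i-s^*|\le\Lambda^{-3}$, and an output point lies within $2\Lambda^{-2}+\Lambda^{-8}\le1/N$ of $z^*$.

All other zeros are within $1/N$ of the origin. We have output at most $c_m$ points and used at most $c_mn\log^mN$ evaluations. □

The bound on the number of zeros also yields an algorithm independent of the dimension.

**Theorem 3.4.** *For an $m$-fold field of size $N$ on any real Hilbert space, a $(1/N)$-list with at most $m$ points can be computed from $N^{c\log2m}$ evaluations of the set $G(z)$.*

*Proof.* After multiplication by $N$, we may assume that $\mathbf G$ is a $(1,\kappa)$-field with $\kappa=N^2$. For $\sigma\ge1$ and $a\in E$, put

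$$\mathbf G_{\sigma,a}(z)=\mathbf G(z)+(\sigma-1)z-a.$$

This field has monotonicity constant $\sigma$. We construct a routine which, given $\sigma$, $a$ and a ball $B(w,r)$, returns an $(r/4)$-list of $\mathbf G_{\sigma,a}$ for that ball, with at most $m$ points. Define

$$\mathbf G'(z)=\begin{cases}\mathbf G_{\sigma,a}(w)+\sigma(z-w),&\sigma\ge64\kappa,\\[2pt]\mathbf G_{\sigma,a}(z)+\frac\sigma{64}(z-w),&\sigma<64\kappa.\end{cases}$$

In both cases $\mathbf G'$ has monotonicity constant at least $\sigma$, and

$$\rho(\mathbf G'(z),\mathbf G_{\sigma,a}(z))\le\tfrac\sigma{64}\|z-w\|.$$

In the first case this holds because $\mathbf G-I$ is $\kappa$-Lipschitz, by (2.2). By Theorem 3.2(iii), a zero $z$ of either field is within $\|z-w\|/64$ of a zero of the other.

Compute an $(r/32)$-list of $\mathbf G'$ for $B(w,2r)$. In the first case, one evaluation gives its zeros exactly. In the second case, $\mathbf G'=\mathbf G_{65\sigma/64,a'}$ for a known $a'$. Call the routine on $B(w,2r)$, then on the balls of radius $r/2$ about the returned points, and then on the balls of radius $r/8$ about the new points. This takes at most $3m^2$ calls.

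Discard the points outside $B(w,2r)$. What remains is a $(5r/64)$-list of $\mathbf G_{\sigma,a}$ for $B(w,r)$. Thinning completes the routine, since $15/64<1/4$.

For $\sigma=1$ the recursion has depth at most $c\log N$, so a call costs at most $(3m^2)^{c\log N}$ evaluations. Start with $Y=\{0\}$ and $r=N^2$. Call the routine, with $\sigma=1$ and $a=0$, on $B(y,r)$ for each $y\in Y$. Thinning the union gives a $(3r/4)$-list with at most $m$ points. Repeating this $c\log N$ times proves the theorem. □

We now return to the common solution problem. An *evaluation* consists of one value of $T$, one value of $A$, and at most two projections onto $C$.

**Theorem 3.5.** *Let $T:C\to CB(C)$ be $m$-fold and pseudocontractive, and let $A:C\to H$ be monotone. Suppose that both are $L$-Lipschitz, with $L\ge1$. Let $u\in C$, $0<\varepsilon\le1/2$, and*

$$M=L+\|Au\|+D(\{u\},Tu).$$

*Given $m$ and $L$, one can compute a set $X\subset C$ of at most $m$ points with the following property. For every $p\in\mathcal F$, some $x\in X$ satisfies*

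$$\operatorname{res}(x)\le\varepsilon(1+\|u-p\|),\qquad\Big\|x-\frac{u+p}2\Big\|\le\frac{\|u-p\|}2+\varepsilon(1+\|u-p\|).\tag{3.4}$$

*The number of evaluations is at most*

*(a) $c_m\,n\log^m(M/\varepsilon)$, if $H=\mathbb R^n$ and evaluations report the tuple $\mathbf Tx$;*

*(b) $(M/\varepsilon)^{c\log2m}$, in any $H$, even if evaluations report only the set $Tx$.*

*Proof.* Put $\alpha=(\varepsilon/(8L))^2$, $E=H\times H$, $K=C\times C$ and $\pi=P_K$. Write $\bar x=(x,x)$. On $K$ define

$$\mathbf F(x,y)=\Big[\big(x-v+(x-y)+\alpha(x-u),\ \ Ay+(y-x)+\alpha(y-u)\big):v\text{ an entry of }\mathbf Tx\Big].\tag{3.5}$$

By Lemma 2.4, this is an $(\alpha,\ell)$-field with $\ell=L+4$. Its paired entries satisfy $\langle f_i-f_i',w-w'\rangle\ge Q(w-w')$, where

$$Q(a,b)=\|a-b\|^2+\alpha(\|a\|^2+\|b\|^2).$$

Let $\mathbf G=\widehat{\mathbf F}$, with $\beta=\ell^2/\alpha$. By (2.1), Theorem 3.2(ii) applies to $\mathbf G$ with this $\pi$ and $Q$.

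The field $\mathbf G(\bar u+\cdot)$ has size $N=M+2\beta\le(M/\varepsilon)^c$. Compute a $(1/N)$-list $Y$ of $\mathbf G$ by Theorem 3.3 or Theorem 3.4. Let $X$ consist of the second components of the points of $\pi(Y)$. The bounds (a) and (b) follow.

Let $p\in\mathcal F$, $R=\|u-p\|$ and $o=(u+p)/2$. The point $z=(p,p-Ap/\beta)$ satisfies $\pi z=\bar p$. Choosing $v=p$ in (3.5), we get $\alpha(\bar p-\bar u)\in G(z)$. By Theorem 3.2(ii), there is a zero $z^*$ for which $w=\pi z^*=(x^*,y^*)$ satisfies

$$Q(\bar p-w)\le\alpha\langle\bar p-\bar u,\bar p-w\rangle.$$

Completing the square gives

$$\alpha^{-1}\|x^*-y^*\|^2+\|x^*-o\|^2+\|y^*-o\|^2\le R^2/2.$$

Thus $\|x^*-y^*\|\le\sqrt\alpha R$, and both points are within $2R$ of $u$. Their midpoint is within $R/2$ of $o$, so

$$\|y^*-o\|\le R/2+\sqrt\alpha R.\tag{3.6}$$

By Lemma 2.5, there is $v\in Tx^*$ such that

$$x^*=P_C(v-e_1),\qquad y^*=P_C(y^*-Ay^*-e_2),\tag{3.7}$$

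where $e_1=x^*-y^*+\alpha(x^*-u)$ and $e_2=y^*-x^*+\alpha(y^*-u)$. Both vectors have norm at most $3\sqrt\alpha R$. Since $v\in C$ and $P_C$ is nonexpansive,

$$\operatorname{res}(y^*)\le\|e_1\|+(1+L)\|x^*-y^*\|+\|e_2\|\le(L+7)\sqrt\alpha R\le\varepsilon R.$$

Some $x\in X$ lies within $1/N\le\varepsilon/(8L)$ of $y^*$. The function $\operatorname{res}$ is $5L$-Lipschitz, so this estimate and (3.6) give (3.4). □

**Theorem 3.6.** *Let $T$, $A$ and $u$ be as in Theorem 3.5, and suppose that $\mathcal F\ne\emptyset$. Then $I-T$ is demiclosed at zero, and the set $\Pi$ of points of $\mathcal F$ nearest to $u$ has between $1$ and $m$ elements.*

*For $k\ge1$, let $X_k$ be the set computed with $\varepsilon=4^{-k}$. Choose $x_k$ nearest to $u$ among the points of $X_k$ with residual at most $2^{-k}$, and put $x_k=u$ if there are none. Then $d(x_k,\Pi)\to0$. In particular, $\{x_k\}$ converges strongly to the nearest point whenever that point is unique, as it is when $\mathcal F$ is convex.*

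*Proof.* Suppose that $y_k\in C$, $y_k\rightharpoonup y$ and $y_k-v_k\to0$, with $v_k\in Ty_k$. Form $\mathbf G=\widehat{\mathbf F}$ from (3.5) with $A=0$, $\alpha=1$ and $u=y$. Then

$$(y_k-v_k,0)+\bar y_k-\bar y\in G(\bar y_k).$$

There are finitely many zeros, so along a subsequence Theorem 3.2(ii) provides the same zero $z^*$. With $w=\pi z^*$, it gives $\langle\bar y-w,\bar y_k-w\rangle\le o(1)$. Hence $w=\bar y$. Now (3.7) holds with $e_1=0$, and gives $y\in Ty$. This proves demiclosedness.

Suppose in addition that $y_k-q_k\to0$, where $q_k=P_C(y_k-Ay_k)$. For $x\in C$, monotonicity, Lipschitz continuity and the characterization of $P_C$ give

$$\langle Ax,x-q_k\rangle\ge\langle Aq_k,x-q_k\rangle\ge-o(1).$$

Thus $\langle Ax,x-y\rangle\ge0$ on $C$. Letting $x$ tend to $y$ along segments shows that $y\in VI(C,A)$.

Weak limits of sequences with vanishing residual therefore belong to $\mathcal F$. In particular $\Pi\ne\emptyset$. Put $R=d(u,\mathcal F)$. If

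$$\operatorname{res}(y_k)\to0,\qquad\limsup_k\|y_k-u\|\le R,\tag{3.8}$$

then every weakly convergent subsequence has its limit in $\Pi$. It converges strongly, because its distances from $u$ converge to that of the limit.

Fix $p\in\Pi$, and choose $y_k\in X_k$ satisfying (3.4). Then (3.8) holds, and $\operatorname{res}(y_k)\le2^{-k}$ for large $k$. So $\{x_k\}$ also satisfies (3.8), and $d(x_k,\Pi)\to0$.

Finally, a cluster point $q$ of $\{y_k\}$ satisfies $\|q-u\|=R$ and $\|q-(u+p)/2\|\le R/2$, which forces $q=p$. Thus $d(p,X_k)\to0$ for every $p\in\Pi$. As $|X_k|\le m$, we get $|\Pi|\le m$. □

For mappings with at most two values, the tuple exists automatically and is determined by the set. Selecting the point of $X$ with least residual gives a statement that does not involve multiplicities.

**Corollary 3.1.** *Let $T:C\to CB(C)$ be pseudocontractive with at most two points in each value, and let $A:C\to H$ be monotone. Suppose that both are $L$-Lipschitz and that $\mathcal F\ne\emptyset$. With $u$, $\varepsilon$ and $M$ as in Theorem 3.5, a point $x\in C$ satisfying*

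$$\operatorname{res}(x)\le\varepsilon\big(1+d(u,\mathcal F)\big)$$

*can be found with $cn\log^2(M/\varepsilon)$ evaluations in $\mathbb R^n$, and with $(M/\varepsilon)^c$ evaluations in any Hilbert space.*

For the same reason, both bounds of Theorem 3.5 hold with evaluations of the set when every value has exactly $m$ points. In the first bound of Corollary 3.1, however, two cannot be replaced by three.

**Theorem 3.7.** *Let $C=[0,3]$, $Ax=x-P_{[1,2]}x$ and $0<\varepsilon\le1/4$. There is a family of nonexpansive $3$-fold mappings $T$, each with $\mathcal F$ a singleton, with the following property. Suppose that a randomized algorithm makes at most $q$ evaluations of the set $Tx$, and for every member of the family returns a point of residual at most $\varepsilon$ with probability at least $1/2$. Then $q\ge1/(8\varepsilon)-2$.*

*Proof.* Put $\theta=2\varepsilon$. For $p\in[1,2]$ define

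$$f_\pm x=P_C(x\pm\theta),\qquad f_px=\operatorname{median}(x-\theta,\,p,\,x+\theta),\qquad T_px=\{f_-x,f_px,f_+x\}.$$

These three functions are nonexpansive self-mappings of $C$. We have $F(T_p)=\{0,p,3\}$ and $VI(C,A)=[1,2]$, so $\mathcal F=\{p\}$.

If $|x-p|\ge\theta$, then $T_px=\{f_-x,f_+x\}$. If $\operatorname{res}(x)<\theta$, then $x\in(1/2,5/2)$, so $f_\pm x=x\pm\theta$ and therefore $|x-p|<\theta$.

Choose $p$ uniformly among the centers of $k=\lfloor1/(4\varepsilon)\rfloor$ disjoint open intervals of length $2\theta$ in $[1,2]$. Fix the random choices of the algorithm, and run it for at most $q$ evaluations on the answers $\{f_-x,f_+x\}$. Its queries and output meet at most $q+1$ of the intervals. For every other center, the true run is identical and fails. The probability of success is thus at most $(q+1)/k$, which gives the bound. □

**Remark 3.1.** For $m$-fold mappings, Theorems 3.5 and 3.6 treat the problem of [10, Theorem 3.3] without the endpoint, demiclosedness or convexity assumptions, and supply evaluation counts. They use a different algorithm, and they do not cover general hemicontractive-type mappings or mappings with infinite values. Theorem 3.5(a) keeps the linear dependence on dimension known for single-valued mappings [6]. We do not know whether the power $m$ of the logarithm is necessary, and the constant in the exponent of Theorem 3.5(b) is large. On the mappings of Theorem 3.7, reporting multiplicities lowers the cost from $\Omega(1/\varepsilon)$ to $O(\log^3(1/\varepsilon))$.
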